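# The Exact Dimension of Faithful BoxLitE Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

BoxLitE (Lourenço et al. 2026) represents DL-Lite$^{\mathcal H}$ knowledge bases (KBs) by boxes in a vector space. Its authors give every satisfiable KB a weakly faithful, box consistent model of dimension $m+rn+2r^2$, where $m$, $r$ and $n$ count basic concepts, role names and individuals. Here, we determine the optimal dimension. For $m\ge17$, dimension $m-\kappa(m)$ always suffices, where $\kappa(m)$ is the least $k$ with $k+\binom{k}{\lfloor k/2\rfloor}\ge m$. This bound does not depend on the data, and it is attained by KBs with only $O(\log m)$ individuals. We also show that strongly faithful BoxLitE models need not exist. They do exist for a natural class of TBoxes, and for all TBoxes after a linear relaxation of the semantics. In both cases we give asymptotically tight dimension bounds.

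## 1 Introduction

Region-based KB embeddings map concepts to subsets of a vector space, so that axioms become geometric conditions. Their logical quality is measured by *faithfulness* (Özçep, Leemhuis, and Wolter 2020; Bourgaux et al. 2024). A weakly faithful embedding satisfies only axioms that are consistent with the KB, and a strongly faithful one satisfies only entailed axioms.

Lourenço et al. (2026) introduced BoxLitE, an embedding method for DL-Lite$^{\mathcal H}$ that builds on BoxE (Abboud et al. 2020) and is trained by convex optimization. Their Theorem 3 and Corollary 2 give every satisfiable KB a weakly faithful, box consistent model of dimension

$$|\mathsf{N_C}|+|\mathsf{N_R}|\,(2+|\mathsf{N_I}|+2|\mathsf{N_R}|),$$

where $\mathsf{N_C}$, $\mathsf{N_R}$ and $\mathsf{N_I}$ are the concept, role and individual names. To our knowledge, this is the best bound available. It grows with the data: on their largest dataset it exceeds 6000, whereas their experiments use dimension 32.

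In this paper, we find the dimension that faithfulness requires. Throughout, let

$$m=|\mathsf{N_C}|+2|\mathsf{N_R}|,\qquad r=|\mathsf{N_R}|,\qquad n=|\mathsf{N_I}|,$$

$$\kappa(m)=\min\Big\{k: k+\tbinom{k}{\lfloor k/2\rfloor}\ge m\Big\}=\log_2m+\tfrac12\log_2\log_2m+O(1).$$

Specifically,

- we prove that the **worst-case dimension is exactly $m-\kappa(m)$** when $m\ge17$ and $n\ge\kappa(m)+2$;
- we show that, if all roles are satisfiable, **BoxLitE's convex problem contains a faithful model in dimension $m$**, the least dimension in which the problem is defined;
- we exhibit a KB with **no strongly faithful model**, which corrects a claim made in the proof of their Theorem 3;
- we recover **strong faithfulness in asymptotically optimal dimension**, either by restricting the TBox or by relaxing one equation of the semantics.

**Main Contribution.** The main result is Theorem 2. It removes the terms $rn$ and $2r^2$ from the earlier bound, and its lower bound shows that not one further coordinate can be saved. The model is computable in polynomial time, and its boxes depend on the TBox alone. Our proofs use the definitions of Lourenço et al. but none of their results.

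**Organization.** Sections 2 and 3 fix the logic and the box semantics. Section 4 presents the main result, and Section 5 applies the construction to the convex problem. Section 6 treats strong faithfulness. Section 7 compares our results with earlier work, and Section 8 concludes. Complete proofs are in the appendix.

## 2 Basic Definitions: DL-Lite Ontologies

The sets $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ are finite. A *role* is a role name $R$ or its inverse $R^-$, with $(R^-)^-=R$. A *basic concept* is a concept name or an expression $\exists S$ with $S$ a role, so there are $m$ basic concepts. The *axioms* of DL-Lite$^{\mathcal H}$ are

$$S\sqsubseteq S',\qquad B\sqsubseteq C,\qquad B\sqsubseteq\neg C,\qquad B(a),\qquad R(a,b),$$

where $S,S'$ are roles, $B,C$ are basic concepts, $R\in\mathsf{N_R}$ and $a,b\in\mathsf{N_I}$. We identify $R^-(a,b)$ with $R(b,a)$.

A KB $\mathcal K=(\mathcal T,\mathcal A)$ consists of a TBox $\mathcal T$ of inclusions and an ABox $\mathcal A$ of assertions. The semantics is the usual one, and satisfiability and entailment are decidable in polynomial time (Artale et al. 2009). A concept or role is *satisfiable* if it is nonempty in some model of $\mathcal T$. Lourenço et al. assume *named form*, in which every concept inclusion has a concept name on one side. We do not need this restriction.

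**Type Models.** The *disjointness graph* $G$ of $\mathcal T$ has the satisfiable basic concepts as vertices, with an edge $BC$ whenever $\mathcal T\models B\sqsubseteq\neg C$. We write $N(B)$ for the neighbourhood of $B$. A *type* is an independent set $\tau$ of $G$ such that $B\in\tau$ and $\mathcal T\models B\sqsubseteq C$ imply $C\in\tau$.

**Definition 1.** Let $\mathcal K$ be satisfiable and let $\tau_a=\{B\mid\mathcal K\models B(a)\}$.

- The domain of $\mathcal I_{\rm all}$ is the set of all types, and $a$ denotes $\tau_a$.
- The domain of $\mathcal I_{\max}$ consists of $\emptyset$ and the maximal independent sets of $G$, and $a$ denotes some maximal independent set containing $\tau_a$.

In both, let $[B]$ be the set of domain elements that contain $B$. A concept name $A$ denotes $[A]$, and a role name $R$ denotes $[\exists R]\times[\exists R^-]$.

We call an interpretation $\mathcal I$ *rectangular* if it is finite, satisfies $R^{\mathcal I}=(\exists R)^{\mathcal I}\times(\exists R^-)^{\mathcal I}$ for all $R$, and has an element $*$ that belongs to no basic concept.

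**Lemma 1.** *Both interpretations are rectangular models of $\mathcal K$ in which every basic concept $B$ denotes $[B]$. Moreover:*

*i) every concept inclusion true in $\mathcal I_{\rm all}$ is entailed by $\mathcal T$, and every concept assertion true in $\mathcal I_{\rm all}$ is entailed by $\mathcal K$;*

*ii) if vertices $B,C$ of $G$ satisfy $N(C)\subseteq N(B)$, then $\mathcal I_{\max}\models B\sqsubseteq C$.*

## 3 BoxLitE Semantics

We recall the semantics of Lourenço et al., writing $s$ for their $s_\Omega$. Fix constants with $0<8\epsilon<s$, which covers the parameter range they adopt. Vector inequalities are coordinatewise, and scalars stand for constant vectors. Put

$$\langle\mathbf L,\mathbf U\rangle=\{\mathbf x\in\mathbb R^d\mid\mathbf L+\epsilon\le\mathbf x\le\mathbf U-\epsilon\}.$$

This set has *bounds* $\mathbf L,\mathbf U$, and it is a *box* if $0\le\mathbf U-\mathbf L\le2s$. By convention, the empty box has bounds $0,0$.

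**Definition 2.** A *box interpretation* $\eta$ of dimension $d$ assigns

- vectors $\mathsf{pos}(a),\mathsf{bump}(a)\in[-s,s]^d$ to each individual $a$;
- a box $\eta(A)$ to each concept name $A$;
- boxes $\mathsf{Head}(S)=\langle\mathbf L^H_S,\mathbf U^H_S\rangle$ and $\mathsf{Bump}(S)=\langle\mathbf L^B_S,\mathbf U^B_S\rangle$ to each role $S$, with $\mathsf{Bump}(S)=\mathsf{Bump}(S^-)$.

The box $\mathsf{Head}(R^-)$ is also called the tail of $R$. Writing $\mathbf L_C,\mathbf U_C$ for the bounds of $\eta(C)$, one sets

$$\eta(\exists S)=\langle\mathbf L^H_S-\mathbf U^B_S,\ \mathbf U^H_S-\mathbf L^B_S\rangle,\tag{1}$$

$$\eta(\neg C)=\langle-s-\mathbf L_C,\ s-\mathbf U_C\rangle.\tag{2}$$

**Definition 3.** A box interpretation $\eta$ satisfies

- $C(a)$ if $\mathsf{pos}(a)\in\eta(C)$;
- $R(a,b)$ if $\mathsf{pos}(a)+\mathsf{bump}(b)\in\mathsf{Head}(R)$, $\mathsf{pos}(b)+\mathsf{bump}(a)\in\mathsf{Head}(R^-)$, and both bumps lie in $\mathsf{Bump}(R)$;
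- a concept inclusion $C\sqsubseteq D$, with $D$ possibly negated, if $\eta(C)\subseteq\eta(D)$;
- $S\sqsubseteq S'$ if $\mathsf{Head}(S)$, $\mathsf{Head}(S^-)$ and $\mathsf{Bump}(S)$ are contained in the corresponding boxes of $S'$.

It is a *model* of $\mathcal K$ if it satisfies all axioms of $\mathcal K$.

**Box Consistency.** We call $\eta$ *box consistent* if $\eta(C)\cap\eta(\neg C)=\emptyset$ for every basic concept $C$.

## 4 Model Faithfulness in Optimal Dimension

**Definition 4.** A box interpretation is a *faithful model* of $\mathcal K$ if it satisfies every axiom entailed by $\mathcal K$, and $\mathcal K\cup\{\alpha\}$ is satisfiable for every axiom $\alpha$ that it satisfies. It is a *strongly faithful model* if it satisfies exactly the entailed axioms.

The first notion is the (weakly) KB faithful model of Lourenço et al. A box interpretation that agrees on all axioms with a classical model of $\mathcal K$ is a faithful model. We therefore translate classical models into boxes. For rectangular models, no coordinates need to be spent on role assertions.

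**Level Functions.** Let $h=s/2-2\epsilon$, so that $h>2\epsilon$. A *level function* on a rectangular interpretation with domain $\Delta$ is a map $p:\Delta\to[-h,h]$ with $|p(*)|\le2\epsilon$. It *cuts* a nonempty proper subset $X$, with complement $X^c$, if

$$\max p(X)+2\epsilon<\min p(X^c)\quad\text{or}\quad\max p(X^c)+2\epsilon<\min p(X).$$

**Theorem 1.** *Let $\mathcal I$ be rectangular, and let $p_1,\dots,p_d$ be level functions such that every nonempty extension of a basic concept is cut by one of them. Then some box consistent box interpretation of dimension $d$ satisfies exactly the axioms true in $\mathcal I$.*

The following level functions cut those of the sets $X,Y\subseteq\Delta\setminus\{*\}$ that are nonempty.

| Sets | Level function |
|---|---|
| $X$ alone | $-2\epsilon$ on $X$, and $2\epsilon$ elsewhere |
| $X\cap Y=\emptyset$ | $-h$ on $X$, $h$ on $Y$, and $0$ elsewhere |
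| $X\subseteq Y$ | $-h$ on $X$, $\epsilon-h/2$ on $Y\setminus X$, and $2\epsilon$ elsewhere |

*Table 1. Consecutive values differ by $4\epsilon$, $h$ and $h/2+\epsilon$, respectively. All these gaps exceed $2\epsilon$.*

The first row already gives dimension $m$. The other rows save one coordinate for each pair of concepts that are disjoint or nested. The model $\mathcal I_{\max}$ always has such pairs, because a TBox with few disjoint pairs has many comparable neighbourhoods.

**Lemma 2.** *If $m\ge17$, there are $\kappa(m)$ pairs of basic concepts, with no concept used twice, such that the two members of each pair have disjoint or nested extensions in $\mathcal I_{\max}$.*

This saving is the best possible, which gives our main result.

**Theorem 2.** *Let $m\ge17$.*

*i) For every $d\ge m-\kappa(m)$, every satisfiable DL-Lite$^{\mathcal H}$ KB $\mathcal K$ has a box consistent faithful model of dimension $d$. The axioms true in this model are jointly consistent with $\mathcal K$, its boxes depend only on the TBox, and it can be computed in polynomial time.*

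*ii) For every signature with $n\ge\kappa(m)+2$, some satisfiable KB has no box consistent model of dimension less than $m-\kappa(m)$. If $|\mathsf{N_C}|\ge\kappa(m)$, this KB can be taken in named form.*

*For $m\le16$, Item i) holds for every $d\ge m$.*

*Sketch.* Item i) applies Theorem 1 to $\mathcal I_{\max}$, using the pairs of Lemma 2. For Item ii), we use $\kappa(m)$ concepts to force any two of the remaining concepts, and their complement boxes, to meet in all four ways. No coordinate can then separate two of these concepts from their complements. The full proof is in Appendix B. ∎

Particular TBoxes can need far fewer coordinates. By Lemma 1 ii), one coordinate for each distinct neighbourhood in $G$ is enough.

## 5 BoxLitE's Convex Optimization Problem

Lourenço et al. optimize over a polyhedron $\mathcal C_{\mathcal K}$ whose variables are the positions, bumps and box bounds. The bounds of $\exists S$ and $\neg C$ are the linear expressions in (1) and (2). The constraints are as follows.

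- Each basic concept $C$ has its own coordinate $i_C$, in which $\mathbf L_C[i_C]+\mathbf U_C[i_C]\le-s$.
- The boxes of concept and role names satisfy $0\le\mathbf U-\mathbf L\le2s$. Positions and bumps lie in $[-s+\epsilon,s-\epsilon]^d$.
- Each containment $\langle\mathbf L,\mathbf U\rangle\subseteq\langle\mathbf L',\mathbf U'\rangle$ required by a TBox axiom is imposed as $\mathbf L'\le\mathbf L$ and $\mathbf U\le\mathbf U'$.

The first item requires $d\ge m$. When the regularization weights are zero, their objective is nonpositive at points that satisfy the ABox. Their Theorem 4 iv) asserts that such a point exists once $d\ge m+rn+2r^2$.

**Theorem 3.** *Let $\mathcal K$ be a satisfiable KB in which every role is satisfiable. For every $d\ge m$, the polyhedron $\mathcal C_{\mathcal K}$ contains a box consistent faithful model of $\mathcal K$. This model satisfies a concept inclusion or concept assertion only if $\mathcal K$ entails it.*

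The TBox in their experiments uses seven satisfiable role names and no concept name. Over that signature $m=14$, so Theorem 3 covers their choice $d=32$ for ABoxes of any size.

The hypothesis on roles cannot be dropped, here or in their Theorem 4 iv). Appendix C gives a satisfiable KB for which no point of $\mathcal C_{\mathcal K}$ satisfies the ABox, in any dimension.

## 6 Strong Faithfulness

The proof of Theorem 3 of Lourenço et al. states that their model is even strongly faithful. No construction can achieve this for all KBs.

**Proposition 1.** *The satisfiable KB with TBox $\{A\sqsubseteq\exists R,\ \exists R\sqsubseteq A,\ A\sqsubseteq\exists R^-,\ \exists R^-\sqsubseteq A\}$ and ABox $\{R(a,b)\}$, where $a\ne b$, has no strongly faithful model in any dimension.*

The obstacle is Equation (1), by which equal domain and range force a role to be symmetric. The affected step of their argument is in the proof of their Theorem 6. There, the bump box is fitted to the head box, and (1) can fail for the inverse role. The statement of their Theorem 3 remains true, as our Theorem 2 confirms.

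We give two ways around this obstacle.

**Plain TBoxes.** We call $\mathcal T$ *plain* if $\mathcal T\models\exists S\sqsubseteq\exists S'$ implies $\mathcal T\models S\sqsubseteq S'$ for all roles $S,S'$. Every TBox without inclusions of the form $B\sqsubseteq\exists S$ is plain (Appendix D). This allows concept and role hierarchies, inverses, domains, ranges and concept disjointness. It includes the TBox of the BoxLitE experiments.

**Relaxed Interpretations.** A *relaxed* box interpretation gives each $\exists S$ a box of its own and replaces (1) by

$$\mathbf L_{\exists S}\le\mathbf L^H_S-\mathbf U^B_S,\qquad\mathbf U^H_S-\mathbf L^B_S\le\mathbf U_{\exists S}.$$

These conditions are linear, and they still ensure that $S(a,b)$ implies $\exists S(a)$.

**Theorem 4.** *Let $n\ge2$ and $F=\min\{rn,\ n(n+1)/2\}$. There is a number $t=t(r,n)$ with $t\le F$ and $t\le F/2+O(F/\log n)$, where the constant is absolute, such that the following hold.*

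*i) Every satisfiable KB with a plain TBox has a box consistent strongly faithful model of dimension at most $m+t$.*

*ii) Every satisfiable KB has a relaxed, box consistent strongly faithful model of dimension at most $m+r+t$.*

*iii) Some KB with empty TBox has no strongly faithful model, relaxed or not, of dimension less than $F/2$.*

The KB in Theorem 2 ii) has a plain TBox, and that lower bound also holds for relaxed models. So for $m\ge17$ and $n\ge\kappa(m)+2$, the worst-case dimension in both settings is $\Theta(m+F)$. It is $(1/2+o(1))F$ when $n\to\infty$ and $m=o(F)$.

For binary relations, BoxE evaluates $R(a,b)$ as in Definition 3, but without bump boxes or size restrictions. It is *fully expressive* in dimension $d$ if every set of facts is the set of true facts of some embedding of that dimension. Abboud et al. (2020, Theorem 5.1) prove this for $d=rn$.

**Corollary 1.** *The least dimension in which BoxE is fully expressive for $r$ binary relations on $n\ge2$ entities is $\big(\tfrac12+O(1/\log n)\big)\min\{rn,\ n(n+1)/2\}$.*

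## 7 Discussion on Dimension in KB Embeddings

**Upper bounds.** Translating a finite classical model, with one coordinate for each basic concept, is the approach of Lourenço et al. Like Abboud et al., they spend a further coordinate on each pair of a role name and a domain element. We avoid these coordinates through the familiar fact that DL-Lite concepts see a role only through its domain and range (cf. Artale et al. 2009). The exact value comes from the maximal types and the pairing argument. For $\mathcal{ELH}$, Lacerda, Ozaki, and Guimarães (2024) obtain strong faithfulness with general convex regions.

**Lower bounds.** The interval argument in Theorem 2 ii) is the classical one for the boxicity of complete multipartite graphs (Roberts 1969). The proof of Theorem 4 iii) is a three-index analogue of the argument for the standard example in poset dimension (Dushnik and Miller 1941).

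**Limits of boxes.** Leemhuis and Kutz (2025) derive limits on box embeddings from the Helly property. Redlich and Bosse (2027) give further obstructions, and dimension bounds, for role-free ontologies. Both works concern languages with conjunction. Proposition 1 has a different cause, namely the link between existential boxes and role boxes.

## 8 Conclusion and Future Work

We have determined the exact worst-case dimension of box consistent faithful BoxLitE models, and shown that it is bounded in terms of the concept and role names alone. Strong faithfulness, in contrast, can require a dimension that grows with the data. Two questions remain. One is to characterize the KBs that have strongly faithful models under the unrelaxed semantics. The other is whether the error term $O(F/\log n)$ in Theorem 4 can be replaced by $O(m)$.

## References

Abboud, R.; Ceylan, İ. İ.; Lukasiewicz, T.; and Salvatori, T. 2020. BoxE: A box embedding model for knowledge base completion. *NeurIPS*. arXiv:2007.06267.

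Artale, A.; Calvanese, D.; Kontchakov, R.; and Zakharyaschev, M. 2009. The DL-Lite family and relations. *JAIR* 36:1–69.

Berge, C. 1958. Sur le couplage maximum d'un graphe. *C. R. Acad. Sci. Paris* 247:258–259.

Bourgaux, C.; Guimarães, R.; Koudijs, R.; Lacerda, V.; and Ozaki, A. 2024. Knowledge base embeddings: Semantics and theoretical properties. *KR*. arXiv:2408.04913.

Dushnik, B., and Miller, E. W. 1941. Partially ordered sets. *Amer. J. Math.* 63:600–610.

Greenwood, R. E., and Gleason, A. M. 1955. Combinatorial relations and chromatic graphs. *Canad. J. Math.* 7:1–7.

Lacerda, V.; Ozaki, A.; and Guimarães, R. 2024. Strong faithfulness for ELH ontology embeddings. *TGDK*. arXiv:2310.02198.

Leemhuis, M., and Kutz, O. 2025. Understanding the expressive capabilities of knowledge base embeddings under box semantics. *NeSy*, PMLR 284:303–321.

Lourenço, B. F.; Morgan, H.; Ozaki, A.; Pavlović, A.; and Sallinger, E. 2026. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937.

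Özçep, Ö. L.; Leemhuis, M.; and Wolter, D. 2020. Cone semantics for logics with negation. *IJCAI*.

Redlich, J. C., and Bosse, S. 2027. Local boxes are not enough: Forced classifications and complexity of box models for metric-temporal rules. arXiv:2612.45112.

Roberts, F. S. 1969. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, 301–310. Academic Press.

Sperner, E. 1928. Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* 27:544–548.

## A Proofs for Section 2

**Proof of Lemma 1.** The basic concepts satisfied by an element of a model of $\mathcal T$ form a type. Since $\mathcal K$ is satisfiable, each $\tau_a$ is a type too.

If $\tau$ is a maximal independent set and $B$ is a vertex of $G$, then

$$B\in\tau\iff\tau\cap N(B)=\emptyset.\tag{3}$$

If $B$ is a vertex and $\mathcal T\models B\sqsubseteq C$, then $C$ is a vertex and $N(C)\subseteq N(B)$. By (3), maximal independent sets are therefore types.

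In both interpretations, $[B]\ne\emptyset$ exactly when $B$ is satisfiable. So $[\exists R]$ and $[\exists R^-]$ are both empty or both nonempty, and they are the two projections of their product. Hence every basic concept $B$ denotes $[B]$. Both interpretations are rectangular, with $*=\emptyset$.

The concept inclusions entailed by $\mathcal T$ hold because all domain elements are types. A role inclusion $S\sqsubseteq S'$ in $\mathcal T$ entails $\exists S\sqsubseteq\exists S'$ and $\exists S^-\sqsubseteq\exists S'^-$, so it holds by rectangularity. The concept assertions of $\mathcal A$ hold because $a$ denotes a superset of $\tau_a$. If $R(a,b)\in\mathcal A$, then $\exists R\in\tau_a$ and $\exists R^-\in\tau_b$, so $R(a,b)$ holds as well.

For i), a concept inclusion not entailed by $\mathcal T$ is violated by an element of some model of $\mathcal T$. The type of that element violates it in $\mathcal I_{\rm all}$. The claim on assertions follows from the definition of $\tau_a$. Item ii) follows from (3). ∎

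## B Proofs for Section 4

We first turn a level function $p$ into bounds that respect complements. For $\emptyset\ne X\subsetneq\Delta$, let $\mu(X)=\max p(X)$ and define

$$U_p(X)=\begin{cases}\mu(X)+2\epsilon&\text{if }\mu(X)<\mu(X^c),\\ s/2&\text{if }\mu(X)=\mu(X^c),\\ s-\mu(X^c)-2\epsilon&\text{if }\mu(X)>\mu(X^c).\end{cases}$$

Since $-p$ is also a level function, we can put $L_p(X)=-U_{-p}(X)$.

**Lemma 3.** *For nonempty proper subsets $X,Y$ of $\Delta$:*

*a) $U_p(X^c)=s-U_p(X)$ and $L_p(X^c)=-s-L_p(X)$;*

*b) if $X\subseteq Y$, then $L_p(Y)\le L_p(X)$ and $U_p(X)\le U_p(Y)$;*

*c) $L_p(X)+2\epsilon\le p(e)\le U_p(X)-2\epsilon$ for all $e\in X$;*

*d) if $*\notin X$, then $-s\le L_p(X)$ and $U_p(X)\le s$;*

*e) if $p$ cuts $X$, then $\langle L_p(X),U_p(X)\rangle$ and $\langle L_p(X^c),U_p(X^c)\rangle$ are disjoint.*

*Proof.* For a)–d), it suffices to treat $U_p$. Since $h+2\epsilon=s/2$, the three cases give values at most, equal to, and at least $s/2$, respectively.

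a) Complementation exchanges the first and third cases and preserves the second.

b) Enlarging $X$ cannot decrease $\mu(X)$ or increase $\mu(X^c)$. So we either pass to a later case or stay in the same one, and the value does not decrease.

c) This is immediate in the first case. In the other cases, $U_p(X)\ge h+2\epsilon$.

d) Only the third case needs attention, and there $\mu(X^c)\ge p(*)\ge-2\epsilon$.

e) By symmetry, assume $\max p(X)+2\epsilon<\min p(X^c)$. Then $U_p(X)=\max p(X)+2\epsilon$ and $L_p(X^c)=\min p(X^c)-2\epsilon$. Hence $U_p(X)-\epsilon<L_p(X^c)+\epsilon$. ∎

**Proof of Theorem 1.** Write $\mathbf p(e)$, $\mathbf L(X)$ and $\mathbf U(X)$ for the vectors with entries $p_i(e)$, $L_{p_i}(X)$ and $U_{p_i}(X)$. Let $\beta(X)=\langle\mathbf L(X),\mathbf U(X)\rangle$.

Set $\mathsf{pos}(a)=\mathbf p(a^{\mathcal I})$ and $\mathsf{bump}(a)=0$. Concept names and roles that are empty in $\mathcal I$ receive empty boxes. For the others, set

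$$\eta(A)=\beta(A^{\mathcal I}),\qquad\mathsf{Bump}(S)=\langle-\epsilon,\epsilon\rangle=\{0\},$$

$$\mathsf{Head}(S)=\big\langle\mathbf L((\exists S)^{\mathcal I})+\epsilon,\ \mathbf U((\exists S)^{\mathcal I})-\epsilon\big\rangle.$$

By Lemma 3 c) and d), these are nonempty boxes. So $\eta$ is a box interpretation.

*Concepts.* Let $C$ be a basic concept. If $C^{\mathcal I}\ne\emptyset$, then $\eta(C)=\beta(C^{\mathcal I})$, by (1) when $C$ is existential. By a) and (2), $\eta(\neg C)=\beta((\neg C)^{\mathcal I})$. These two boxes are disjoint by e). If $C^{\mathcal I}=\emptyset$, then $\eta(C)=\emptyset$ and $\eta(\neg C)=\langle-s,s\rangle$, which contains every $\mathbf p(e)$. Thus $\eta$ is box consistent.

For $D\in\{C,\neg C\}$, it follows that

$$e\in D^{\mathcal I}\iff\mathbf p(e)\in\eta(D).\tag{4}$$

Indeed, the forward implication holds by c) and the description of the empty case, and the converse then follows from disjointness. This settles concept assertions. It also shows that concept inclusions true in $\eta$ are true in $\mathcal I$.

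Conversely, suppose $\mathcal I\models B\sqsubseteq D$ with $D\in\{C,\neg C\}$. If $B^{\mathcal I}=\emptyset$, then $\eta(B)=\emptyset$. If $B^{\mathcal I}\ne\emptyset=C^{\mathcal I}$, then $D=\neg C$, and d) gives $\eta(B)\subseteq\eta(D)$. In the remaining case, b) gives this containment.

*Roles.* For every role $S$,

$$e\in(\exists S)^{\mathcal I}\iff\mathbf p(e)\in\mathsf{Head}(S).\tag{5}$$

The forward implication is c). The converse follows from $\mathsf{Head}(S)\subseteq\eta(\exists S)$ and (4). All bumps are zero, so (5) and rectangularity show that $\eta$ and $\mathcal I$ agree on role assertions.

By rectangularity, $\mathcal I\models S\sqsubseteq S'$ exactly when $\mathcal I$ satisfies both $\exists S\sqsubseteq\exists S'$ and $\exists S^-\sqsubseteq\exists S'^-$. If $\eta\models S\sqsubseteq S'$, these two inclusions follow from (5). Conversely, suppose they hold. If $S^{\mathcal I}=\emptyset$, all boxes of $S$ are empty. Otherwise both bump boxes are $\{0\}$, and b) gives the two containments of head boxes. ∎

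**Proof of Lemma 2.** We use two classical results.

- *The Tutte–Berge formula* (Berge 1958). If a largest matching of a graph $H$ has $\nu$ edges, then some vertex set $W$ satisfies $\nu=|W|+\sum_Q\lfloor|Q|/2\rfloor$, where $Q$ ranges over the components of $H-W$.
- *Sperner's theorem* (Sperner 1928). A family of pairwise incomparable subsets of a $w$-element set has at most $\binom{w}{\lfloor w/2\rfloor}$ members.

Let $H$ be the graph on all $m$ basic concepts in which two concepts are adjacent if their extensions in $\mathcal I_{\max}$ are disjoint or nested. It contains $G$, and an unsatisfiable concept is adjacent to all other concepts. Take $\nu$ and $W$ as above, and put $w=|W|\le\nu$. We must show that $\nu\ge\kappa(m)$.

Suppose $B$ and $C$ are distinct singleton components of $H-W$. They are nonadjacent, so both are satisfiable. The sets $N(B)$ and $N(C)$ lie in $W$, and they are incomparable by Lemma 1 ii). Hence there are at most $\binom{w}{\lfloor w/2\rfloor}$ singleton components.

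Every other component satisfies $|Q|\le3\lfloor|Q|/2\rfloor$. Therefore

$$m\le w+\binom{w}{\lfloor w/2\rfloor}+3(\nu-w)=3\nu+g(w),\qquad\text{where }g(w)=\binom{w}{\lfloor w/2\rfloor}-2w.$$

The values $g(0),\dots,g(6)$ are $1,-1,-2,-3,-2,0,8$, and $g$ is increasing from there on. If $\nu\le5$, then $m\le16$, contrary to the hypothesis. So $\nu\ge6$ and $g(w)\le g(\nu)$. This gives $m\le\nu+\binom{\nu}{\lfloor\nu/2\rfloor}$, that is, $\nu\ge\kappa(m)$. ∎

**Proof of Theorem 2 i).** In $\mathcal I_{\max}$, take one level function from Table 1 for each pair of Lemma 2, and one for each unpaired basic concept. This gives $m-\kappa(m)$ functions. For $m\le16$, use no pairs. Repeat a function as needed to reach $d$.

By Theorem 1, some box consistent $\eta$ agrees with $\mathcal I_{\max}$ on all axioms. Since $\mathcal I_{\max}\models\mathcal K$, all entailed axioms are true in $\eta$, and the axioms true in $\eta$ are jointly consistent with $\mathcal K$. The ABox is used only to interpret the individuals.

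The domain of $\mathcal I_{\max}$ may be exponentially large, but it need not be listed. Each level function depends on membership in at most two basic concepts. So, to compute $H$ and all bounds, it suffices to decide whether some maximal independent set has a prescribed membership pattern on at most three vertices. By (3), such a set exists exactly when we can choose a neighbour of each excluded vertex so that the chosen and included vertices together form an independent set. There are $O(m^3)$ choices. The graph $G$, the sets $\tau_a$, their greedy maximal extensions and a maximum matching of $H$ are also computable in polynomial time. ∎

**Proof of Theorem 2 ii).** Let $k=\kappa(m)$ and $q=m-k$. List the basic concepts as $Z_1,\dots,Z_k,C_1,\dots,C_q$, with concept names first. Since $q\le\binom{k}{\lfloor k/2\rfloor}$, there are distinct sets $J_1,\dots,J_q\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor\ge1$. With individuals $u,v,a_1,\dots,a_k$, define

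$$\mathcal T=\{Z_j\sqsubseteq\neg C_i\mid j\in J_i\},$$

$$\mathcal A=\{C_i(u)\mid i\le q\}\cup\{Z_j(v),Z_j(a_j)\mid j\le k\}\cup\{C_i(a_j)\mid j\notin J_i\}.$$

This KB is in named form if $|\mathsf{N_C}|\ge k$. To see that it is satisfiable, let $X_B=\{a\mid B(a)\in\mathcal A\}$, which is nonempty for every $B$. On the domain $\mathsf{N_I}$, interpret $A$ as $X_A$ and $R$ as $X_{\exists R}\times X_{\exists R^-}$. Then every $B$ denotes $X_B$, and all axioms hold.

Let $\eta$ be a box consistent model, and put $P_i=\eta(C_i)$ and $Q_i=\eta(\neg C_i)$. For $i\ne i'$,

$$\mathsf{pos}(u)\in P_i\cap P_{i'},\qquad\mathsf{pos}(v)\in Q_i\cap Q_{i'},\qquad\mathsf{pos}(a_j)\in P_i\cap Q_{i'},$$

where $j$ is any element of the nonempty set $J_{i'}\setminus J_i$. So each of $P_i,Q_i$ meets each of $P_{i'},Q_{i'}$.

The sets $P_i$ and $Q_i$ are disjoint products of nonempty closed intervals. Hence their intervals are disjoint in some coordinate. Suppose the same coordinate serves for $i\ne i'$. Choose points $\theta$ and $\theta'$ in the two gaps, say with $\theta\le\theta'$. One of $P_i,Q_i$ lies strictly below $\theta$, and one of $P_{i'},Q_{i'}$ lies strictly above $\theta'$. These two sets do not meet, a contradiction. Thus $d\ge q$. ∎

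## C Proofs for Section 5

**Proof of Theorem 3.** Apply the construction of Theorem 1 to $\mathcal I_{\rm all}$. In coordinate $i_C$, use the first function of Table 1 for $X=[C]$. Fill any remaining coordinates with repetitions. By Lemma 1, the result is a box consistent faithful model with the stated additional property. It remains to check the constraints.

The width and universe constraints hold by construction. If $C$ is satisfiable, its bounds in coordinate $i_C$ are $(-s,0)$, as required. If the left side of a TBox inclusion is satisfiable, its boxes are nonempty, so containment implies the inequalities between bounds.

Since all roles are satisfiable, only unsatisfiable concept names remain. They have bounds $(0,0)$. All level values are $\pm2\epsilon$, so by Lemma 3 c) the bounds of every basic concept and its complement satisfy $L\le0\le U$. Hence all TBox inequalities hold.

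Finally, consider the coordinate $i_A$ of an unsatisfiable name $A$. Its level function is constant, so all satisfiable concepts and their complements have bounds $(-s/2,s/2)$ there. In this coordinate, change the parameters of all unsatisfiable names to $(-s/2,-s/2)$. The parameters of their complements become $(-s/2,3s/2)$. The TBox inequalities still hold, and so does the constraint reserved for $A$. The changed boxes are still empty, so the box interpretation is the same. ∎

**The Hypothesis on Roles.** Consider the satisfiable KB with

$$\mathcal T=\{S\sqsubseteq P,\ S\sqsubseteq Q,\ \exists P\sqsubseteq A,\ \exists Q\sqsubseteq\neg A\},\qquad\mathcal A=\{P(a,b),\ Q(c,b)\}.$$

In coordinate $i_A$, every point of $\mathcal C_{\mathcal K}$ satisfies

$$U^H_P-L^B_P\le U_A\le-s-L_A\le L^H_Q-U^B_Q,\qquad L^H_Q\le L^H_S\le U^H_S\le U^H_P.$$

Hence $U^B_Q\le L^B_P$, so the bump boxes of $P$ and $Q$ are disjoint. They cannot both contain $\mathsf{bump}(b)$.

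## D Proofs for Section 6

**Proof of Proposition 1.** Take a directed 3-cycle containing the edge $(a,b)$, with $A$ true everywhere. This is a classical model of the KB in which $R(b,a)$ is false.

Now let $\eta$ be any box model. Since $\eta\models R(a,b)$, the three boxes of $R$ are nonempty, and so is $\eta(\exists R)$. The TBox gives $\eta(\exists R)=\eta(\exists R^-)$, so these two sets have the same bounds. As $R$ and $R^-$ share their bump box, (1) yields $\mathsf{Head}(R)=\mathsf{Head}(R^-)$. Thus $\eta\models R(b,a)$. ∎

**A Sufficient Condition for Plainness.** Suppose $\mathcal T$ has no inclusion with an unnegated existential concept on the right, and $\mathcal T\not\models S\sqsubseteq S'$. Take a model of $\mathcal T$ with a pair $(u,v)$ in $S$ but not in $S'$. Build an interpretation on two distinct elements $u',v'$, without loops. Give them the concept names of $u$ and $v$, and put $(u',v')$ in exactly the roles that contain $(u,v)$.

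Role inclusions are preserved. Each element keeps its concept names and can only lose existential concepts, so the concept inclusions of $\mathcal T$ are preserved too. The element $u'$ shows that $\mathcal T\not\models\exists S\sqsubseteq\exists S'$.

**Tests.** For a role $S$, let $E_S=\{(a,b)\mid\mathcal K\models S(a,b)\}$. A *test* is a pair of functions $x,y:\mathsf{N_I}\to\mathbb R$. It determines the intervals

$$I_S=\operatorname{conv}\big(\{0\}\cup\{x(a)+y(b)\mid(a,b)\in E_S\}\big).$$

The test *refutes* the assertion $S(a,b)$, which is the same assertion as $S^-(b,a)$, if $x(a)+y(b)\notin I_S$. Scaling $x$ and $y$ by a common positive factor does not change which assertions are refuted.

**Lemma 4.** *All non-entailed role assertions can be refuted by at most $t$ tests, where $t\le F$ and $t\le F/2+O(F/\log n)$.*

*Proof.* We use three kinds of tests.

*Block tests.* If $X\times Y$ is disjoint from $E_R$, let $x$ and $y$ be the indicator functions of $X$ and $Y$. The sum $x(a)+y(b)$ is $2$ on $X\times Y$ and at most $1$ elsewhere. So the test refutes $R(a,b)$ for all $(a,b)\in X\times Y$. In particular, one test handles all non-entailed assertions in a *row* $R(a,\cdot)$.

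*Two-pair tests.* If $a\ne a'$ and $b\ne b'$, take $x=1_{\{a\}}-1_{\{a'\}}$ and $y=1_{\{b\}}-1_{\{b'\}}$. The maximum sum $2$ occurs only at $(a,b)$, and the minimum sum $-2$ only at $(a',b')$. So the test refutes every non-entailed $S(a,b)$ and $S(a',b')$, for all roles $S$, including inverses.

*Two-row tests.* Fix $R$ and $a\ne a'$, and set $x(a)=3$ and $y(a')=-3$. For $b\ne a'$, set $y(b)=1$ if $(a,b)\notin E_R$. For $c\ne a$, set $x(c)=-1$ if $(a',c)\notin E_R$. All other values are $0$. All sums lie in $[-4,4]$.

- The sum $4$ occurs exactly at the pairs $(a,b)\notin E_R$ with $b\ne a'$.
- The sum $-4$ occurs exactly at the pairs $(c,a')\notin E_{R^-}$ with $c\ne a$.

So the test handles both rows $R(a,\cdot)$ and $R(a',\cdot)$, except possibly for $R(a,a')$ and $R(a',a)$.

Suppose first that $F=n(n+1)/2$. Any two distinct loops can share a two-pair test. So can any two distinct two-element sets: if they are $\{a,b\}$ and $\{a,c\}$, orient them as $(a,b)$ and $(c,a)$. A leftover pair $(a,b)$ is handled, for all roles, by $x=1_{\{a\}}$ and $y=1_{\{b\}}$. The number of tests is

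$$\Big\lceil\frac n2\Big\rceil+\Big\lceil\frac12\binom n2\Big\rceil\le\min\{F,\ F/2+1\}.$$

Now suppose that $F=rn$, and fix a role name $R$. One block test per row gives $n$ tests. It remains to show that $n/2+O(n/\log n)$ tests suffice, and for this we may assume that $\ell=\lfloor(\log_2n)/32\rfloor\ge1$.

Order the individuals. Colour each pair $a<a'$ with one of four colours, recording which of $(a,a')$ and $(a',a)$ lie in $E_R$. By the standard Ramsey bound (Greenwood and Gleason 1955), every 4-colouring of the pairs of a set of size $4^{4k}$ has a monochromatic subset of size $k$. Since $4^{8\ell}\le\sqrt n$, we can remove monochromatic sets of size $2\ell$ until fewer than $\sqrt n$ individuals remain.

Split each removed set into its lower half $X$ and upper half $Y$. Match $X$ with $Y$, and apply a two-row test to each of the $\ell$ matched pairs. The exceptions lie in $X\times Y$ or $Y\times X$. Each of these two blocks is contained in $E_R$ or disjoint from it, so at most two block tests handle all non-entailed exceptions. Use one block test for each remaining row. The total is at most

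$$\frac{n}{2\ell}(\ell+2)+\sqrt n=\frac n2+O\Big(\frac n{\log n}\Big).\qquad∎$$

**Proof of Theorem 4 i).** Let $\eta_0$ be the model of dimension $m$ obtained from $\mathcal I_{\rm all}$ by Theorem 1, using the first row of Table 1. It is box consistent and satisfies all entailed axioms. By Lemma 1 i), it satisfies no other concept inclusions or concept assertions. If $\eta_0\models S\sqsubseteq S'$, then $\mathcal I_{\rm all}\models\exists S\sqsubseteq\exists S'$, so $\mathcal T\models S\sqsubseteq S'$ by Lemma 1 i) and plainness. Only role assertions remain to be corrected.

For each test of Lemma 4, scale $x$ and $y$ to have values in $[-\rho,\rho]$, where $\rho=h/3$, and append one coordinate as follows. We specify intervals as point sets, so their bounds lie $\epsilon$ further out.

- Positions are given by $x$ and bumps by $y$. Unsatisfiable concept names and roles keep their empty boxes.
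- A satisfiable role $S$ gets head interval $I_S$ and bump interval $[-\rho,\rho]$. By (1), $\exists S$ then has interval $I_S+D$, where $D=[-\rho-\epsilon,\rho+\epsilon]$.
- A satisfiable concept name $C$ gets the interval

$$\operatorname{conv}\Big(D\cup\bigcup\{I_S+D\mid S\text{ satisfiable},\ \mathcal T\models\exists S\sqsubseteq C\}\Big).\tag{6}$$

Entailed role assertions hold in the new coordinate by the definition of $I_S$. An entailed role inclusion $S\sqsubseteq S'$ gives $I_S\subseteq I_{S'}$ and $I_{S^-}\subseteq I_{S'^-}$, so it holds too.

By plainness and $0\in I_{S'}$, formula (6) also describes the interval of a satisfiable $C=\exists S'$. Hence all entailed inclusions $B\sqsubseteq C$ hold in the new coordinate. Entailed concept assertions hold there because $D$ contains every position.

Since $I_S\subseteq[-2\rho,2\rho]$, the new bounds of basic concepts have absolute value at most $3\rho+2\epsilon=s/2$. Every complement interval therefore contains $\langle-s/2,s/2\rangle$. So all inclusions $B\sqsubseteq\neg C$ hold in the new coordinate.

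Thus all entailed axioms stay true. Each nonempty box, complements included, is multiplied by a nonempty interval, and empty boxes stay empty. Hence box consistency is preserved, and no further axiom becomes true. A refuted role assertion violates a head condition. The final interpretation is therefore strongly faithful. ∎

**Proof of Theorem 4 ii).** Start from the same $\eta_0$. Append the same coordinates, but give every satisfiable basic concept the bounds $(-s/2,s/2)$ in them. The estimate $3\rho+2\epsilon=s/2$ shows that the relaxed conditions hold. The arguments above now go through without plainness, except that non-entailed role inclusions may be true.

For each role name $R$, append one more coordinate of this form with $x=y=0$. In it, use the head interval $\{0\}$ for satisfiable roles $S$ with $\mathcal K\models S\sqsubseteq R$, and $[0,\rho]$ for the other satisfiable roles. Entailed role inclusions are preserved by transitivity, and the other entailed axioms are preserved as before.

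If $\mathcal K\not\models S\sqsubseteq R$, then $S$ is satisfiable, and now $\mathsf{Head}(S)\not\subseteq\mathsf{Head}(R)$. In both the classical and the box semantics, $S\sqsubseteq R^-$ is equivalent to $S^-\sqsubseteq R$. So all non-entailed role inclusions are false. ∎

**Proof of Theorem 4 iii).** Identify $\mathsf{N_I}$ with $\mathbb Z_n$, and let the role names be $R_0,\dots,R_{r-1}$. Call $R_j(a,a+j)$ *missing* if $j<n/2$, or if $j=n/2$ and $0\le a<n/2$. Let $\mathcal A$ consist of all role assertions that are not missing, and let the TBox be empty.

Each unordered pair of individuals, loops included, carries at most one missing assertion. If $2r\le n+1$, there are $rn$ missing assertions. Otherwise every unordered pair carries one. In both cases their number is $F$.

Let $M$ be the set of triples $(S,a,b)$, with $S$ a role, such that $S(a,b)$ is missing. Within $M$, a role and either individual determine the other individual. Together with the previous paragraph, this gives:

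> $(\dagger)$ Two triples of $M$ that agree in two positions describe the same assertion.

Let $\eta$ be a strongly faithful model of dimension $d$. Since $n\ge2$, every individual occurs in an assertion of $\mathcal A$ for every role name. So all bumps lie in all bump boxes, and all head boxes are nonempty.

The conditions $\mathsf{pos}(a)+\mathsf{bump}(b)\in\mathsf{Head}(S)$ split into $2d$ families of inequalities, one for each coordinate and side. Each family has the form

$$x(a)+y(b)+z(S)\le0$$

for suitable real functions $x,y,z$. Every violating triple belongs to $M$. Conversely, every missing assertion is described by a violating triple of some family.

Fix a family, and choose $a^*$, $b^*$ and $S^*$ maximizing $x$, $y$ and $z$. If $(S,a,b)$ violates its inequality, then so do

$$(S^*,a,b),\qquad(S^*,a^*,b),\qquad(S^*,a^*,b^*).$$

By $(\dagger)$, all four triples describe the same assertion. Each family thus accounts for at most one missing assertion, and $2d\ge F$. The argument does not involve concept boxes, so it applies to relaxed models too. ∎

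**Proof of Corollary 1.** View a set of facts as a KB with empty TBox. Use one coordinate for each test of Lemma 4, with positions $x$, bumps $y$, and intervals $I_R$ and $I_{R^-}$ for the two boxes of $R$. This is a BoxE embedding of dimension at most $t$ whose true facts are exactly the given ones. The lower bound $F/2$ follows from the proof of Theorem 4 iii), which counts only violations of head conditions. ∎
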